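\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{op}[theorem]{Open Problem}
\numberwithin{equation}{section}

\title{The block preferential attachment model with hidden memberships: consistency and efficiency of maximum likelihood}
\author{Claude}
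\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Tang and Tang proved that the maximum likelihood estimate of the block preferential attachment model is consistent when all community memberships are observed. They asked whether this remains true when the memberships are hidden. We prove that it does, and that the estimate is asymptotically normal and efficient, for any number of communities and all parameters outside an explicit null set. Near any point of that set, no estimate converges uniformly at rate $n^{-1/2}$. We also give a polynomial-time $\sqrt n$-consistent estimate and a consistent choice of the number of communities.
\end{abstract}

\section{Introduction}

Many networks grow one node at a time, have heavy-tailed degrees, and are divided into groups. The \emph{preferential attachment model} \cite{BA} accounts for the first two features. The \emph{block preferential attachment model} (BPAM) \cite{J,HS,GTT} accounts for the third as well. Each node receives a community with law $\pi$, and the attraction of an existing node is its degree multiplied by an entry of an interaction matrix $\gamma$.

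Guo, Tang and Tang \cite[Theorem 2.3]{GTT} showed that the maximum likelihood estimate (MLE) of $(\pi,\gamma)$ is strongly consistent. Their theorem has two limitations.
\begin{itemize}
\item It needs the membership of every node. Consistency for the marginal likelihood, in which the memberships are summed out, is their Open Problem 4.2. Feasible estimation and the choice of the number of communities make up their Open Problem 4.3.
\item It gives neither a rate nor a limit law, and hence no confidence regions.
\end{itemize}

For the stochastic blockmodel with growing degrees, such questions were answered in \cite{CDP,BCCZ} by using the fact that the memberships can be recovered. Sparse growing networks behave differently. For a close relative of the BPAM, Wang and Wang \cite{WW} recently proved that hubs can be classified, but that every method misclassifies a positive fraction of all nodes. Hajek and Sankagiri \cite{HS} studied recovery in the BPAM with known parameters. They noted that the growth rates of degrees can be estimated, and also $\pi$ when these rates are distinct. For uniform attachment with two hidden types, \cite{BFFN} gave consistent estimates from degree counts, and \cite{BV} obtained logarithmic rates in a balanced variant. Asymptotic normality of the MLE is known for affine preferential attachment without communities \cite{GV} and for hidden Markov models on a fixed binary tree \cite{W}. We know of no earlier limit theorem, or even consistency result, for the marginal MLE of the BPAM.

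This paper removes both limitations. Under an explicit condition which we call \emph{separation}, we prove that (1) the marginal MLE is strongly consistent, (2) it is asymptotically normal and efficient, (3) the rate $n^{-1/2}$ can be reached in polynomial time, and (4) the number of communities can be estimated. We also prove that separation is necessary for estimation at rate $n^{-1/2}$.

Several ideas are borrowed. The link between tree counts and equitable partitions comes from \cite{D,DGR}. Bounding a likelihood through tests and brackets follows \cite{LC,WS}. The preservation of local asymptotic normality when data are hidden was studied for independent observations in \cite{LY}. The main difficulty in our setting is that the normalizing factors of the BPAM couple all memberships, so they do not form a Markov field on the observed graph. We first reveal the memberships of a small fraction of early nodes, which leads to a Gaussian limit. We then show that this extra information is negligible.

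The paper proceeds as follows.
\begin{itemize}
\item Section \ref{s2} describes the model, states the results, and reduces them to five lemmas.
\item Section \ref{s3} examines the separation condition in examples.
\item Section \ref{s4} discusses what remains open.
\end{itemize}
The five lemmas are proved in the appendices.

\section{Model and main results}\label{s2}

\subsection{Block preferential attachment model}

We use the model of \cite{GTT}. There are $K\ge2$ communities. The memberships $l_1,l_2,\dots$ are independent with law $\pi$, and $\gamma$ is a symmetric matrix with positive entries. Let $\deg_i(v)$ be the degree of $v$ after $i$ nodes have arrived, and let $N^i_j$ be the total degree of community $j$ at that moment. The graph is initially empty. If $l_{i+1}=k$, then node $i+1$ attaches to $v$ with probability
\begin{equation}\label{eq:rule}
\frac{\gamma_{kl_v}\deg_i(v)}{(\gamma N^i)_k+\gamma_{kk}}\quad\text{for }v\le i,
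\qquad
\frac{\gamma_{kk}}{(\gamma N^i)_k+\gamma_{kk}}\quad\text{for }v=i+1.
\end{equation}
The second case creates a self-loop, which counts twice in the degree.

Write $\theta=(\pi,\gamma)$. The scale of $\gamma$ plays no role, so we require $\sum_{j,k}\gamma_{jk}=1$. Fix $K_{\max}\ge K$ and $0<c_*<K_{\max}^{-2}$. Let $\Theta_K$ be the set of parameters whose entries are all at least $c_*$. It is compact and convex, of dimension $d=K(K+3)/2-2$, and we identify its tangent space isometrically with $\RR^d$. The true value $\theta^0=(\pi^0,\gamma^0)$ has all entries larger than $c_*$. We write $\PP_0$ for $\PP_{\theta^0}$.

We observe the graph on the nodes $1,\dots,n$, numbered by arrival, and no memberships. Let $L_n(l;\theta)$ be the joint probability of this graph and the memberships $l$. The marginal likelihood of \cite{GTT} and its maximizer are
\[
G_n(\theta):=\sum_{l\in\{1,\dots,K\}^n}L_n(l;\theta),\qquad
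\widehat\theta_n\in\argmax_{\theta\in\Theta_K}G_n(\theta).
\]
Renaming the communities does not change $G_n$. We therefore let $\dist$ denote Euclidean distance minimized over permutations of the communities. In the expression $\widehat\theta_n-\theta^0$, we use the permuted copy of $\widehat\theta_n$ closest to $\theta^0$.

\subsection{Separated parameters}

A partition of $\{1,\dots,K\}$ is \emph{equitable} for a matrix $\Gamma$ if, for each block $b$, the sum $\sum_{k\in b}\Gamma_{jk}$ depends only on the block containing $j$. Equivalently, $\Gamma$ preserves the space of vectors that are constant on blocks.

We call $\theta$ \emph{separated} if the partition into singletons is the only equitable partition for $\Gamma=\gamma\diag(\pi)$. A sufficient condition is that
\begin{equation}\label{eq:distinct}
(\gamma\pi)_1,\dots,(\gamma\pi)_K\quad\text{are distinct}.
\end{equation}
This is the identifiability condition of \cite{CDP} for the stochastic blockmodel. It holds outside a closed set of Lebesgue measure zero.

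\subsection{Theoretical results}

The first theorem answers Open Problem 4.2 of \cite{GTT} for separated parameters.

\begin{theorem}\label{thm:cons}
If $\theta^0$ is separated, then $\dist(\widehat\theta_n,\theta^0)=O(\sqrt{\log n/n})$ almost surely.
\end{theorem}

For the main result, put
\[
\ell_n(h):=\log\frac{G_n(\theta^0+h/\sqrt n)}{G_n(\theta^0)},\qquad \Delta_n:=\nabla\ell_n(0).
\]

\begin{theorem}\label{thm:main}
Let $\theta^0$ be separated. There is a positive definite matrix $I$ such that, under $\PP_0$, $\Delta_n\to\mathcal N(0,I)$ in distribution and
\begin{equation}\label{eq:LAN}
\sup_{|h|\le R}\Big|\ell_n(h)-h\cdot\Delta_n+\tfrac12h^TIh\Big|\longrightarrow0
\end{equation}
in probability for every $R$. Moreover,
\[
\sqrt n(\widehat\theta_n-\theta^0)=I^{-1}\Delta_n+o_P(1)\xrightarrow{(d)}\mathcal N(0,I^{-1}),
\qquad
2\log\frac{G_n(\widehat\theta_n)}{G_n(\theta^0)}\xrightarrow{(d)}\chi^2_d.
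\]
The MLE is regular, and it is efficient in the sense of H\'ajek's convolution theorem.
\end{theorem}

The matrix $I$ is identified in Proposition \ref{prop:fdd}. The $\chi^2$ limit gives confidence regions without computing it. The next theorem shows that the hypothesis of Theorem \ref{thm:main} is sharp.

\begin{theorem}\label{thm:sharp}
Suppose that $\theta^0$ is not separated. There is $h\ne0$ such that, for each $\lambda\in\RR$, the total variation distance between the laws of the observed graph under $\theta^0$ and $\theta^0+\lambda h/\sqrt n$ tends to zero. For any estimates $\widetilde\theta_n$, any $R>0$ and any neighborhood $O$ of $\theta^0$,
\[
\sup_{\theta\in O}\PP_\theta\big(\sqrt n\dist(\widetilde\theta_n,\theta)>R\big)\longrightarrow1.
\]
\end{theorem}

The last result addresses Open Problem 4.3 of \cite{GTT}.

\begin{theorem}\label{thm:comp}
Let $\theta^0$ be separated.
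\begin{enumerate}
\item[(i)] For fixed $K$, there is a randomized estimate $\widetilde\theta_n$, computable from the observed graph in time polynomial in $n$, with $\dist(\widetilde\theta_n,\theta^0)=O_P(n^{-1/2})$.
\item[(ii)] Almost surely, for all large $n$, the true $K$ is the unique maximizer over $1\le K'\le K_{\max}$ of $\max_{\Theta_{K'}}\log G_n-K'(\log n)^2$.
\end{enumerate}
\end{theorem}

\subsection{Roadmap to the proofs}

Positive constants $c,C$ may change from line to line and depend only on $K_{\max}$, $c_*$ and $\theta^0$. The unit vectors of $\RR^K$ are $e_1,\dots,e_K$.

The logarithm of each one-step factor of $L_n$ has first and second derivatives in $\theta$ bounded by $C$. The score is therefore a martingale with bounded increments, and the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:bracket}
\EE_\theta\sup_{\theta'\in\Theta_K:\,|\theta'-\theta|\le n^{-1/2}}
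\left(\frac{L_n(l;\theta')}{L_n(l;\theta)}\right)^2\le C.
\end{equation}
Since sums of log-convex functions are log-convex, the same derivative bound shows that
\begin{equation}\label{eq:convex}
h\mapsto\ell_n(h)+C|h|^2\quad\text{is convex}.
\end{equation}

We add two kinds of randomness to the data. Nodes arrive at the points $T_1<T_2<\cdots$ of an independent Poisson process of rate one. A node attaching to an earlier node $v$ picks one of the half-edges at $v$ uniformly. Both can be simulated from the observed graph without knowing $\theta$, so no likelihood ratio is changed.

Let $\cF_t$ be the history up to time $t$, and $\cG_t$ the same history without memberships. Let $N(t)$ be the vector of total degrees at time $t$. The $\chi^2$ divergence of one step is at most $C|\theta-\theta^0|^2$, so
\begin{equation}\label{eq:L2}
\EE_0\Big(\frac{d\PP_\theta}{d\PP_0}\Big|_{\cF_t}\Big)^2\le\exp(Ct|\theta-\theta^0|^2).
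\end{equation}

The \emph{type} of a half-edge is the membership of its node. Define
\[
a_{jk}(\theta,x):=\frac{\pi_k\gamma_{kj}}{(\gamma x)_k}.
\]
By \eqref{eq:rule}, a half-edge of type $j$ is picked by a newcomer of type $k$ at rate $a_{jk}(\theta,N(t)+e_k)$. We call this a $(j,k)$-birth. It creates two half-edges, of types $j$ and $k$, which are the \emph{offspring} of the one picked. Self-loops of type $k$ occur at rate $a_{kk}(\theta,N(t)+e_k)$.

The convergence in the next lemma is due to Jordan \cite{J}; see also \cite{GTT}. We include a proof that covers self-loops.

\begin{lemma}\label{lem:p}
Under $\PP_0$, $N(t)/t\to p$ almost surely, where $p$ is the unique positive solution of $p_j=\pi^0_j+p_j\sum_ka_{jk}(\theta^0,p)$. Put
\[
A:=a(\theta^0,p),\qquad B:=A+\diag(A\mathbf 1),\qquad q_{jk}:=p_jA_{jk}.
\]
Then $pB=p$. A partition is equitable for $\gamma^0\diag(\pi^0)$ if and only if it is equitable for $A$. In that case $p_j/\pi^0_j$ and $(\gamma^0p)_j$ are constant on its blocks.
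\end{lemma}

\paragraph{Consistency.}
Let $e$ be a half-edge present at time $t$. Its \emph{cluster} over $[t,t']$ consists of $e$, its offspring born in $(t,t']$, their offspring born by time $t'$, and so on, together with their types and birth times. The \emph{visible cluster} is obtained by erasing the types. The \emph{shape} is the isomorphism class of the rooted tree formed by the node of $e$ and the nodes born in the cluster.

Fix an integer $r$, to be chosen in Lemma \ref{lem:id}. For rooted trees $\tau$ with $|\tau|\le r$ edges and for $s\in[1,2]$, set
\[
Z^m_\tau(s):=\frac1m\,\#\{\text{half-edges present at time $m$ whose cluster over $[m,ms]$ has shape $\tau$}\}.
\]
This statistic is $\cG_{2m}$-measurable. To describe its deterministic approximation, let $x(s;\theta,x)$ solve
\begin{equation}\label{eq:ode}
x_j'(s)=\pi_j+x_j(s)\sum_ka_{jk}(\theta,x(s)),\qquad x(1)=x.
\end{equation}
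Start a cluster from type $j$ at time $1$ and run it with the deterministic rates $a(\theta,x(\cdot))$. Let $P_{j\tau}(s)$ be the probability that its shape at time $s$ is $\tau$, and put $\Psi(\theta,x):=(\sum_jx_jP_{j\tau}(s))_{\tau,s}$. We write $\|\cdot\|$ for the supremum over $\tau$ and $s$, and set $\cX_K:=[c_*/2,3]^K$ and $\bar N_m:=N(m)/m$.

\begin{lemma}\label{lem:conc}
Let $K'\le K$, $\theta\in\Theta_{K'}$, $m\ge1$ and $0<\lambda\le1$. With $\PP_\theta$-probability at least $1-Ce^{-cm\lambda^2}$, we have $\bar N_m\in\cX_{K'}$ and
\[
\|Z^m-\Psi(\theta,\bar N_m)\|+|N(2m)/m-x(2;\theta,\bar N_m)|\le\lambda.
\]
\end{lemma}

We treat $\bar N_m$ as a further unknown. In this way no rate of convergence is needed in Lemma \ref{lem:p}.

\begin{lemma}\label{lem:id}
There is $r$, depending only on $K$, with the following property. If $\theta^0$ is separated, there is a closed ball $U\subset\cX_K$ centered at $p$ such that, for all $x^0\in U$,
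\[
\|\Psi(\theta,x)-\Psi(\theta^0,x^0)\|\ge
\begin{cases}
c\dist(\theta,\theta^0)&\text{for }(\theta,x)\in\Theta_K\times\cX_K,\\
c|x-x^0|&\text{for }\theta=\theta^0,\ x\in U,\\
c&\text{for }(\theta,x)\in\Theta_{K'}\times\cX_{K'},\ K'<K.
\end{cases}
\]
There is also a bounded $\RR^K$-valued function $y$ of the visible cluster over $[1,2]$ whose mean, under the rates $A/t$ and root type $j$, equals $e_j$ for every $j$.
\end{lemma}

These two lemmas control the marginal likelihood away from $\theta^0$.

\begin{proposition}\label{prop:tail}
Let $\theta^0$ be separated and $m=n/4$. For $1\le R\le n^{1/4}$,
\begin{equation}\label{eq:tail}
\PP_0\Big(\bar N_m\in U,\ \sup_{\theta\in\Theta_K:\,\sqrt n\dist(\theta,\theta^0)\ge R}\frac{G_n(\theta)}{G_n(\theta^0)}\ge\frac12\Big)\le Ce^{-cR^2}.
\end{equation}
Almost surely, for large $n$, $\max_{\Theta_{K'}}\log G_n-\log G_n(\theta^0)$ is at most $-cn$ if $K'<K$, and at most $C\log n$ if $K'\le K_{\max}$.
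\end{proposition}

\begin{proof}
Take a maximal set $\{\theta_i\}\subset\Theta_{K'}$ with mutual distances at least $n^{-1/2}$. For $\cE\in\cG_{T_n}$, move the supremum inside the sum over memberships and use \eqref{eq:bracket} with the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:net}
\EE_0\Big[1_{\cE}\sup_{|\theta-\theta_i|\le n^{-1/2}}\frac{G_n(\theta)}{G_n(\theta^0)}\Big]
\le\EE_{\theta_i}\Big[1_{\cE}\sup_{|\theta-\theta_i|\le n^{-1/2}}\frac{L_n(l;\theta)}{L_n(l;\theta_i)}\Big]
\le C\,\PP_{\theta_i}(\cE)^{1/2}.
\end{equation}
We may assume $R\ge2$. For a small constant $c_1$, let
\[
\cE:=\Big\{T_n>n/2,\ \min_{x\in U}\|Z^m-\Psi(\theta^0,x)\|\le c_1R/\sqrt n\Big\}.
\]
By Lemma \ref{lem:conc}, $\PP_0(\cE^c,\bar N_m\in U)\le Ce^{-cR^2}$.

Let $K'=K$ and $R_i:=\sqrt n\dist(\theta_i,\theta^0)\ge R/2$. On $\cE\cap\{\bar N_m\in\cX_K\}$, Lemma \ref{lem:id} gives $\|Z^m-\Psi(\theta_i,\bar N_m)\|\ge cR_i/\sqrt n$. Hence $\PP_{\theta_i}(\cE)\le Ce^{-cR_i^2}$ by Lemma \ref{lem:conc}. At most $C(1+s)^d$ indices have $R_i\le s$. Summing \eqref{eq:net} and applying Markov's inequality proves \eqref{eq:tail}.

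For $K'<K$ and $R=n^{1/4}$, the same argument gives $\PP_{\theta_i}(\cE)\le Ce^{-cn}$ for all $i$. For general $K'$, we use \eqref{eq:net} with $\cE$ the whole space. There are polynomially many $\theta_i$, and $\bar N_m\in U$ eventually by Lemma \ref{lem:p}. Markov's inequality and the Borel--Cantelli lemma give the last two claims.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:cons} and \ref{thm:comp}]
For Theorem \ref{thm:cons}, take $R$ to be a large multiple of $\sqrt{\log n}$ in \eqref{eq:tail} and apply the Borel--Cantelli lemma. Theorem \ref{thm:comp}(ii) follows from the last sentence of Proposition \ref{prop:tail}.

For part (i), let $(\widetilde\theta_n,\widetilde x)$ minimize $\|Z^m-\Psi(\theta,x)\|$, with $m=n/4$, over a grid of mesh $n^{-1/2}$ in $\Theta_K\times\cX_K$. On the exponentially unlikely event $T_n\le n/2$, return any value. The function $\Psi$ is Lipschitz, so Lemma \ref{lem:conc} gives
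\[
\|\Psi(\widetilde\theta_n,\widetilde x)-\Psi(\theta^0,\bar N_m)\|=O_P(n^{-1/2}).
\]
Lemma \ref{lem:id} gives the rate. The grid has polynomial size. At each grid point, $\Psi$ comes from a smooth differential system of fixed dimension, which $n$ Euler steps solve to the sufficient accuracy $O(1/n)$.
\end{proof}

\paragraph{A Gaussian limit.}
We turn to Theorems \ref{thm:main} and \ref{thm:sharp}. Fix $\eps\in\{2^{-3},2^{-4},\dots\}$. We now describe the limit of the experiment in which the memberships are revealed up to time $\eps n$. The time variable of clusters is measured in units of $n$.

Let $Q_j$ be the law of a cluster over $[\eps,1]$ with root type $j$ and rates $A/t$. Put $\nu:=\eps\sum_jp_jQ_j$, and write $\|\cdot\|_2$ for the norm of $L^2(\nu)$. For $\psi,\psi'\in L^2(\nu)$, define
\[
\bar\psi:=(Q_j\psi)_{j\le K},\qquad
\langle\psi,\psi'\rangle:=\eps\sum_jp_j\Cov_{Q_j}(\psi,\psi').
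\]
Let $\Pi\psi$ be the conditional expectation of $\psi$ given the root type and the visible cluster. We call $\psi$ \emph{visible} if it depends on the visible cluster alone.

Let $H_t$ be the row vector counting the half-edges of the cluster at time $t$ by type. Then $Q_jH_t=e_j(t/\eps)^B$, and so $\nu(H_t)=tp$. For deterministic square integrable $f=(f_{jk}(t))$, let
\[
\mu(f):=\sum_{j,k}\Big(\sum_{(j,k)\text{-birth times }t}f_{jk}(t)-\int_\eps^1f_{jk}(t)H_{t,j}A_{jk}\frac{dt}t\Big).
\]
This martingale integral has mean zero under each $Q_j$, and $\|\mu(f)\|_2^2=\sum q_{jk}\int_\eps^1f_{jk}^2\,dt$. We write $\mu(\psi^\sharp)$ for the orthogonal projection of $\psi$ on the closed space of all $\mu(f)$.

Under a probability $\QQ$, let $X(\psi)$, $\psi\in L^2(\nu)$, be centered and jointly Gaussian with covariance $\langle\cdot,\cdot\rangle$. For $z\in\RR^K$, put $X^z(\psi):=X(\psi)+z\cdot\bar\psi$. We can write $X(\mu(f))=\sum\int f_{jk}\,dM_{jk}$, where the $M_{jk}$ are independent Brownian motions with variance rates $q_{jk}$, started from zero at time $\eps$. The process $\zeta_t:=X^z(H_t)$ solves
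\begin{equation}\label{eq:zeta}
\zeta_t=z+\int_\eps^t\zeta_sB\frac{ds}s+\sum_{j,k}(e_j+e_k)M_{jk}(t).
\end{equation}
Define
\begin{gather*}
u_k(t):=-\frac{(\gamma^0\zeta_t)_k}{t(\gamma^0p)_k},\qquad
\sigma_{jk}:=\nabla_\theta\log a_{jk}(\theta,p)\big|_{\theta=\theta^0}\quad(\text{with $p$ held fixed}),\\
D^h:=\exp\sum_{j,k}\Big(\int_\eps^1(u_k+h\cdot\sigma_{jk})\,dM_{jk}-\frac{q_{jk}}2\int_\eps^1(u_k+h\cdot\sigma_{jk})^2dt\Big).
\end{gather*}
The process $u$ carries the effect of the normalizing factors in \eqref{eq:rule}. It is Gaussian with bounded mean and variance, so Novikov's condition holds on short intervals and $\EE_\QQ D^h=1$.

Let $\PP^z:=D^0\QQ$. By Girsanov's theorem, the process
\[
W(\psi):=X(\psi)-\sum_{j,k}q_{jk}\int_\eps^1\psi^\sharp_{jk}u_k\,dt
\]
has under $\PP^z$ the law that $X$ has under $\QQ$. We may rewrite this definition as
\begin{equation}\label{eq:XW}
X^z(\psi)=W(\psi)+z\cdot\bar\psi+\int_\eps^1\zeta_t\cdot\kappa_\psi(t)\frac{dt}t,
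\qquad\int_\eps^1|\kappa_\psi|^2dt\le C\|\psi\|_2^2,
\end{equation}
where $\kappa_\psi$ is deterministic. Put $dW_{jk}:=dM_{jk}-q_{jk}u_k\,dt$. Then \eqref{eq:zeta} becomes
\begin{equation}\label{eq:zetaP}
d\zeta_t=\zeta_tB'\frac{dt}t+\sum_{j,k}(e_j+e_k)\,dW_{jk}(t),
\end{equation}
for a matrix $B'$ depending only on $\theta^0$. Thus, under $\PP^z$, each $X^z(\psi)$ is a constant plus a linear functional of $W$, and this functional does not depend on $z$.

Let $\cY$ be the $\sigma$-field generated by all $X(\Pi\psi)$, and set
\[
S:=W(\mu(\sigma)),\qquad \Delta^\eps:=\EE_{\PP^z}[S\mid\cY],\qquad I_\eps:=\Cov_{\PP^z}(\Delta^\eps).
\]
By Gaussian projection, $\Delta^\eps=W(g)$ for some $g$ with $\bar g=0$ that does not depend on $z$. In particular $I_\eps$ does not depend on $z$, and $I_\eps\le\Cov(S)\le J:=\sum q_{jk}\sigma_{jk}\sigma_{jk}^T$.

Now return to the BPAM. A \emph{start} is a history up to time $\eps n$, including memberships, together with a positive vector $\widehat N$. Let $x^n$ solve the equation in \eqref{eq:ode} at $\theta^0$ on $[\eps,1]$, with $x^n(\eps)=\widehat N/n$. Let $Q^n_j$ be the cluster law with rates $a(\theta^0,x^n(t))$. For bounded $\psi$, put
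\[
Y_n(\psi):=\frac1{\sqrt n}\Big(\sum_e\psi(\text{cluster of }e)-\sum_j\widehat N_j\,Q^n_j\psi\Big),
\]
where $e$ ranges over the half-edges present at time $\eps n$. Let $\cH_n:=\cF_{\eps n}\vee\cG_n$. Let $\Lambda_n^\eps(h)$ be the likelihood ratio of $\theta^0+h/\sqrt n$ to $\theta^0$ on $\cH_n$, conditionally on $\cF_{\eps n}$. Here $n$ may be any positive real number.

\begin{lemma}\label{lem:limit}
Take any sequence of starts with $\widehat N/n\to\eps p$ and $z_n:=(N(\eps n)-\widehat N)/\sqrt n\to z$. Under $\PP_0$ conditioned on the start,
\[
\big(Y_n(\psi),\ \log\Lambda_n^\eps(h)\big)\xrightarrow{(d)}\big(X^z(\psi),\ h\cdot\Delta^\eps-\tfrac12h^TI_\eps h\big),
\]
jointly for finitely many bounded $\psi$ and vectors $h$. The law of the limit is taken under $\PP^z$.
\end{lemma}

The next lemma is the key step. It says that the early memberships can be discarded.

\begin{lemma}\label{lem:forget}
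\begin{enumerate}
\item[(i)] If $\theta^0$ is separated, there are bounded visible $\RR^d$-valued functions $\psi^\eps$, and numbers $\beta_\eps\to0$ as $\eps\to0$, such that for all $z$,
\[
\|\Delta^\eps-X^z(\psi^\eps)\|_{L^2(\PP^z)}\le\beta_\eps(1+|z|/\sqrt\eps).
\]
\item[(ii)] If $\theta^0$ is not separated, there is $h\ne0$ with $I_\eps h=0$ for all $\eps$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:fdd}
If $\theta^0$ is separated, then $I:=\lim_{\eps\to0}I_\eps$ exists. The finite-dimensional laws of $\ell_n$ converge to those of $h\mapsto h\cdot\Delta-\frac12h^TIh$, where $\Delta\sim\mathcal N(0,I)$. If $\theta^0$ is not separated, then $\ell_n(h)\to0$ in probability for every multiple $h$ of the vector in Lemma \ref{lem:forget}(ii).
\end{proposition}

\begin{proof}
Suppose first that $\theta^0$ is separated. Put $m=\eps n/2$, let $\widehat x$ be a measurable minimizer of $\|Z^m-\Psi(\theta^0,x)\|$ over $U$, and take $\widehat N:=m\,x(2;\theta^0,\widehat x)$. This vector is $\cG_{\eps n}$-measurable. Lemmas \ref{lem:p}--\ref{lem:id} give $\widehat N/n\to\eps p$ in probability and
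\[
\limsup_n\PP_0(|z_n|>R\sqrt\eps)\le Ce^{-cR^2}.
\]
The variable $V_n^\eps:=h\cdot Y_n(\psi^\eps)-\frac12h^TI_\eps h$ is $\cG_n$-measurable.

Lemma \ref{lem:limit} applies along every convergent subsequence of starts with $|z_n|\le R\sqrt\eps$ and $\widehat N/n\to\eps p$. Together with Lemma \ref{lem:forget}(i), it gives
\begin{equation}\label{eq:close}
\limsup_n\EE_0\big[1\wedge|\log\Lambda^\eps_n(h)-V_n^\eps|\big]\le|h|\beta_\eps(1+R)+Ce^{-cR^2}.
\end{equation}
As $R$ is arbitrary, the left side tends to zero with $\eps$. In the non-separated case, take $\widehat N=N(\eps n)$ and $V_n^\eps=0$. The left side of \eqref{eq:close} then vanishes for the vectors $h$ in the statement.

Let $\widetilde\Lambda^\eps_n$ be the unconditional likelihood ratio of $\theta^0+h/\sqrt n$ to $\theta^0$ on $\cH_n$, and let $\Lambda(t)$ be the ratio on $\cG_t$. By \eqref{eq:L2}, $\widetilde\Lambda^\eps_n$ is bounded in $L^2$ uniformly in $n$ and $\eps$. Also, $\widetilde\Lambda^\eps_n/\Lambda^\eps_n(h)$ has mean one and variance at most $e^{C\eps|h|^2}-1$. Since $\Lambda(n)=\EE_0[\widetilde\Lambda^\eps_n\mid\cG_n]$, for every $R'>0$ we have
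\[
\EE_0|\widetilde\Lambda^\eps_n-\Lambda(n)|\le2\,\EE_0\big|\widetilde\Lambda^\eps_n-(e^{V_n^\eps}\wedge R')\big|.
\]
Let $n\to\infty$, then $\eps\to0$, then $R'\to\infty$. We obtain
\[
\lim_{\eps\to0}\limsup_n\EE_0\big[1\wedge|\Lambda^\eps_n(h)-\Lambda(n)|\big]=0.
\]

For fixed $\eps$, the limit law of $\Lambda_n^\eps(\cdot)$ in Lemma \ref{lem:limit} does not depend on $z$, so it is also the unconditional limit. Let $I$ be any limit point of the bounded family $I_\eps$. By the last display, $\log\Lambda(n)$ converges to $h\cdot\Delta-\frac12h^TIh$, jointly for finitely many of the $h$ under consideration. In the separated case all $h$ are allowed, so the limit point $I$ is unique.

It remains to replace $\Lambda(n)$ by $\Lambda(T_n)=e^{\ell_n(h)}$. Apply the result with $(sn,\sqrt s\,h)$ in place of $(n,h)$ to get $\EE_0\sqrt{\Lambda(sn)}\to\exp(-s\,h^TIh/8)$. Write $\Lambda_\pm=\Lambda((1\pm\lambda)n)$ for $0<\lambda<1$. As $\Lambda$ is a positive martingale,
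\[
\EE_0\frac{(\sqrt{\Lambda_+}-\sqrt{\Lambda_-})^2}{2\sqrt{\Lambda_-}}=\EE_0\sqrt{\Lambda_-}-\EE_0\sqrt{\Lambda_+}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:L2} give $\limsup_n\EE_0|\Lambda_+-\Lambda_-|=O(\sqrt\lambda)$. Since $T_n/n\to1$, Doob's maximal inequality shows that $\Lambda(T_n)-\Lambda(n)\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h_1,\dots,h_d$ be the standard basis of $\RR^d$, and let $\Delta_n'$ have coordinates $\ell_n(h_i)+I_{ii}/2$. By Proposition \ref{prop:fdd}, $\Delta_n'\to\mathcal N(0,I)$ in distribution, and $\ell_n(h)-h\cdot\Delta_n'\to-\frac12h^TIh$ in probability for each $h$.

Random convex functions that converge pointwise in probability to a deterministic limit do so uniformly on compact sets \cite{P}. Their gradients converge wherever the limit is differentiable, by comparison with difference quotients. In view of \eqref{eq:convex}, this gives $\Delta_n-\Delta_n'\to0$ and \eqref{eq:LAN}.

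If $I$ were singular, there would be arbitrarily large $h$ with $\ell_n(h)\to0$ in probability. For large $n$ we have $\sqrt n\dist(\theta^0+h/\sqrt n,\theta^0)=|h|$, so this contradicts \eqref{eq:tail}. Hence $I$ is positive definite.

By \eqref{eq:tail}, $\widehat h_n:=\sqrt n(\widehat\theta_n-\theta^0)$ is tight. Comparing $\ell_n(\widehat h_n)$ with $\ell_n(I^{-1}\Delta_n)$ in \eqref{eq:LAN} gives
\[
\widehat h_n=I^{-1}\Delta_n+o_P(1),\qquad 2\ell_n(\widehat h_n)=\Delta_n^TI^{-1}\Delta_n+o_P(1).
\]
By Le Cam's third lemma, $\widehat h_n-h\to\mathcal N(0,I^{-1})$ under $\theta^0+h/\sqrt n$ for each $h$, which is regularity. Under \eqref{eq:LAN}, the convolution theorem \cite{H} says that the limit law of any regular estimate is $\mathcal N(0,I^{-1})$ convolved with some law. Thus the MLE is efficient.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The ratio $e^{\ell_n(\lambda h)}$ has mean one and tends to one in probability, hence in $L^1$. This is the first claim.

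For the second, take $k$ points $\theta^0+\lambda_ih/\sqrt n$ with $\lambda_i=3iR/|h|$. For large $n$, only permutations fixing $\theta^0$ matter in their mutual distances. These are isometries, so the distances are at least $3R/\sqrt n$. The $k$ events that $\widetilde\theta_n$ lies within $R/\sqrt n$ of these points are therefore disjoint. One of them has probability at most $1/k+o(1)$ under its own parameter. Let $k\to\infty$.
\end{proof}

\section{Examples}\label{s3}

\subsection{Two communities}
For $K=2$, separation is equivalent to
\[
\pi_1\gamma_{11}+\pi_2\gamma_{12}\ne\pi_1\gamma_{12}+\pi_2\gamma_{22}.
\]
The simulations of \cite{GTT} use $\pi=(0.3,0.7)$ and, before normalization, $(\gamma_{11},\gamma_{12},\gamma_{22})=(1,0.5,1.5)$. The two sides equal $0.65$ and $1.2$. All three free parameters of that example can therefore be estimated at rate $n^{-1/2}$ without seeing any membership.

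If instead $\pi=(\frac12,\frac12)$ and $\gamma_{11}=\gamma_{22}$, then Theorem \ref{thm:sharp} applies. The direction $h$ constructed in Appendix \ref{app:forget} changes the ratio $\gamma_{12}/\gamma_{11}$.

\subsection{More communities}
For $K\ge3$, separation is weaker than \eqref{eq:distinct}. Take $\pi$ uniform and
\[
\gamma\propto\begin{pmatrix}3&1&1\\1&2&2\\1&2&3\end{pmatrix}.
\]
The row sums are $5,5,6$, so \eqref{eq:distinct} fails. Apart from the singletons, the only candidate for an equitable partition is $\{1,2\},\{3\}$. It is ruled out by $\gamma_{13}\ne\gamma_{23}$, so this parameter is separated.

If $\gamma$ is constant, the law of the graph does not depend on $\pi$. Some condition is thus needed even for consistency.

\section{Conclusion and discussion}\label{s4}

Hiding the memberships of the BPAM preserves the parametric rate exactly at the separated parameters. There the marginal MLE is optimal, and the information $J$ of the fully observed model is replaced by a matrix $I$ with $0<I\le J$.

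Like the likelihood of \cite{GTT}, our results concern one edge per node and a known order of arrival. We maximize over a compact parameter set, and we obtain $I$ as a limit rather than in closed form. The estimate in Theorem \ref{thm:comp}(i) is within $O_P(n^{-1/2})$ of the MLE, but we do not claim that it is efficient. The exponent in its running time also grows with $K$.

\begin{op}
Is there an efficient estimate that can be computed in time nearly linear in $n$?
\end{op}

Theorem \ref{thm:sharp} excludes the rate $n^{-1/2}$ near non-separated parameters. It does not exclude slower rates.

\begin{op}
Which functions of a non-separated parameter can be estimated consistently?
\end{op}

\appendix

\section{Proof of Lemma \ref{lem:p}}

We drop the superscript $0$. Products and quotients of two vectors are taken coordinatewise. Following the Lyapunov method of \cite{J}, consider
\[
F(x):=\sum_j\pi_j\log x_j+\sum_k\pi_k\log(\gamma x)_k-\sum_jx_j.
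\]
This function is strictly concave on the positive orthant, and tends to $-\infty$ at the boundary and at infinity. Since $x_j\partial_jF=\pi_j+x_j\sum_ka_{jk}(\theta,x)-x_j$, its maximizer $p$ is the unique positive solution of the stated equation. From $pA=\pi$ we get $pB=p$ and $\sum_jp_j=2$. In particular $\pi_j<p_j<2$, so $p$ is interior to $\cX_K$.

Put $x^i=N^i/i$. By \eqref{eq:rule},
\[
x^{i+1}_j-x^i_j=\frac{x^i_j\partial_jF(x^i)+\xi^{i+1}_j+O(1/i)}{i+1},
\]
with bounded martingale differences $\xi^{i+1}$. The law of large numbers for the memberships shows that $x^i\in\cX_K$ eventually. When $x^i\in\cX_K$, the increment $F(x^{i+1})-F(x^i)$ is the sum of three terms: $(i+1)^{-1}\sum_jx^i_j(\partial_jF(x^i))^2$, a martingale difference of size $O(1/i)$, and a remainder $O(i^{-2})$.

The last two terms, multiplied by $1\{x^i\in\cX_K\}$, have almost surely convergent sums. As $F$ is bounded above, $F(x^i)$ converges and the first terms are summable. Hence $x^i\to p$ along a subsequence. It follows that $F(x^i)\to F(p)$, and so $x^i\to p$. Since $T_i/i\to1$, we get $N(t)/t\to p$.

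Let $V$ be the space of vectors constant on the blocks of a partition. Put $\Gamma=\gamma\diag(\pi)$ and $\alpha=\pi/(\gamma p)$. Then $A=\gamma\diag(\alpha)$ and $\Gamma=A\diag(\gamma p)$.

Suppose $AV\subset V$, so that $BV\subset V$. The matrix $\diag(\alpha)B$ is symmetric and $pB=p$, so $p/\alpha$ is a positive right eigenvector of $B$ with eigenvalue one. By the Perron--Frobenius theorem, it is a multiple of $\lim_iB^i\mathbf 1\in V$. Hence $\gamma p=A(p/\alpha)\in V$, and $\Gamma V\subset V$.

Conversely, suppose $\Gamma V\subset V$. Let $x=\pi v$ maximize $F$ over positive $v\in V$. Then $\gamma x=\Gamma v\in V$, and
\[
\nabla F(x)=1/v+\Gamma\big(1/(\gamma x)\big)-\mathbf 1\in V.
\]
This gradient is orthogonal to $\pi v'$ for all $v'\in V$. Taking $v'=\nabla F(x)$ shows that it vanishes. Thus $x=p$, both $p/\pi$ and $\gamma p$ lie in $V$, and $AV\subset V$. \qed

\section{Proof of Lemma \ref{lem:conc}}

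We use the usual fluid limit argument; see \cite{DN}. The coordinate $N_j(m)$ is at least the number of arrivals of type $j$, and $\sum_jN_j(t)$ is twice the number of all arrivals. By Poisson tail bounds, $\bar N_m\in\cX_{K'}$ and $\sum_jN_j(2m)\le5m$ outside an event of probability $Ce^{-cm}$. Condition on $\cF_m$, and stop the process if the total degree exceeds $5m$.

Let $V(s)$ be $m^{-1}$ times the vector made of $N(ms)$ and the numbers of clusters over $[m,ms]$ of each typed shape with at most $r$ edges. A node with $i$ children in a shape carries $i+1$ half-edges of the cluster. If it has type $j$, it thus gains a child of type $k$ at rate $(i+1)a_{jk}(\theta,(N+e_k)/m)$ in the time $s$.

It follows that $V$ has jumps of size $O(1/m)$ at total rate $m$, and drift $f_\theta(V)+O(1/m)$. Here $f_\theta$ is the vector field formed by \eqref{eq:ode} and the forward equations of the typed shapes. It is Lipschitz on the relevant bounded region, uniformly in $\theta$, because $N_j/m\ge c_*/2$ there.

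By the exponential martingale inequality, the supremum of the martingale part of $V$ exceeds $c\lambda$ with probability at most $Ce^{-cm\lambda^2}$. Otherwise, Gronwall's lemma keeps $V$ within $\lambda/C+O(1/m)$ of the solution of $V'=f_\theta(V)$. We may assume that $m\lambda^2$ is large, since the claim is trivial otherwise, and then the term $O(1/m)$ is absorbed. Summing over the types gives the lemma. \qed

\section{Proof of Lemma \ref{lem:id}}

\paragraph{Tree polynomials.}
For a rooted tree $\tau$ and a square matrix $a$, let $w_j(\tau;a)$ be the sum, over all assignments of types with root type $j$, of $\prod_{\text{edges}}a_{\text{parent type},\,\text{child type}}$.

Formal linear combinations of rooted trees form an algebra. The product glues two trees at their roots, and the unit is the one-node tree. Let $\tau^+$ be $\tau$ with a new root placed above the old one, and extend this map linearly. Then $w(\cdot;a)$ is an algebra homomorphism into $\RR^K$ with the coordinatewise product, and $w(\tau^+;a)=a\,w(\tau;a)$.

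Let $V_0=\RR\mathbf 1$, and let $V_{i+1}$ be the algebra generated by $V_i$ and $AV_i$. Each $V_i$ is the space of vectors constant on the blocks of some partition. For reasons of dimension, $V_{i+1}$ is spanned by products of at most $K$ of its generators, and $V_{K+1}=V_K$. Thus $AV_K\subset V_K$. Separation and Lemma \ref{lem:p} force $V_K=\RR^K$. So there is a combination $\xi$ of trees, with sizes bounded in terms of $K$, such that
\[
w(\xi;A)=(1,2,\dots,K).
\]

Let $\xi_i$ be the $i$th Lagrange polynomial for the points $1,\dots,K$, evaluated at $\xi$, and put $b_i:=3\xi_i^2-2\xi_i^3$. The polynomial $3t^2-2t^3$ fixes $0$ and $1$, and has zero derivative at both. Therefore
\begin{equation}\label{eq:flat}
w(b_i;a)=e_i+O(|a-A|^2).
\end{equation}
Choose $r$, in terms of $K$, so that all trees occurring in $\prod_i(\xi-i)^2$, $b_i$ and $b_ib_k^+$ have at most $r$ edges. Define
\[
\Phi(\theta,x):=\big(x\cdot w(\tau;a(\theta,x))\big)_{|\tau|\le r}.
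\]

\paragraph{Identification by $\Phi$.}
The map $(\theta,x)\mapsto(x,a(\theta,x))$ has a smooth left inverse. Indeed $\pi=xa$ and $\gamma_{kj}/\gamma_{kk}=a_{jk}/a_{kk}$, and these ratios determine a normalized symmetric $\gamma$.

Suppose that $\Phi(\theta,x)=\Phi(\theta^0,p)$ in a model with $K'\le K$ communities, and let $a=a(\theta,x)$. Testing with $\prod_i(\xi-i)^2$ shows that every coordinate of $w(\xi;a)$ lies in $\{1,\dots,K\}$. Testing with $b_i$ shows that the coordinates equal to $i$ have total $x$-mass $p_i>0$. Hence $K'=K$ and, after a permutation, $w(\xi;a)=(1,\dots,K)$ and $x=p$. Testing with $b_ib_k^+$ gives $a_{ik}=A_{ik}$. Thus $(\theta,x)$ is a permuted copy of $(\theta^0,p)$.

Next, differentiate at $(p,A)$ in a direction $(\dot x,\dot a)$. By \eqref{eq:flat}, the derivatives of $x\cdot w(b_i;a)$ and $x\cdot w(b_ib_k^+;a)$ are $\dot x_i$ and $\dot x_iA_{ik}+p_i\dot a_{ik}$. So $\Phi$ has an injective derivative at $(\theta^0,p)$, and is bi-Lipschitz on an open ball around that point.

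Outside the permuted copies of this ball, and on all of $\Theta_{K'}\times\cX_{K'}$ for $K'<K$, compactness bounds $|\Phi-\Phi(\theta^0,p)|$ from below. For small $U$, the three inequalities of the lemma therefore hold with $\Phi$ in place of $\Psi$. The first holds even with $\dist((\theta,x),(\theta^0,x^0))$ on the right.

\paragraph{From $\Phi$ to $\Psi$.}
Write $P_{j\tau}(1+s)$ as a sum over the sequences of half-edge choices that lead to $\tau$, a sum over types, and an integral over the ordered birth times. The integrand is the product of the birth rates and the exponential of minus the integrated total rate. Rescaling the birth times by $s$ gives
\begin{equation}\label{eq:short}
\frac{P_{j\tau}(1+s)}{c_\tau s^{|\tau|}}=w_j(\tau;a(\theta,x))+O(s).
\end{equation}
Here $c_\tau>0$ is the number of such sequences divided by $|\tau|!$. The error is $O(s)$ in the $C^1$ norm in $(\theta,x)$.

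After the same normalization, the values of $\Psi$ at time $1+s$ differ from $\Phi$ by a permutation-invariant function whose supremum and Lipschitz constant are $O(s)$. For a small fixed $s$, the three inequalities pass to $\Psi$.

At $(\theta^0,p)$ we have $x(t)=tp$, so the rates are $A/t$. The vectors $w(\tau;A)$ with $|\tau|\le r$ span $\RR^K$. By \eqref{eq:short}, so do the vectors $(P_{j\tau}(1+s))_j$ for small $s$. Suitable linear combinations of the shape indicators at time $1+s$ give the coordinates of $y$. \qed

\section{Proof of Lemma \ref{lem:limit}}

\paragraph{A reference law.}
Given the start, let $\QQ_n$ be the law on $[\eps,1]$ in which births and self-loops have the deterministic rates $a^n(t):=a(\theta^0,x^n(t))$. The clusters of the initial half-edges are then independent, with laws $Q^n_j$. New self-loops and their descendants are independent of these clusters and contribute $O_P(1)$ half-edges.

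We have $x^n(t)\to tp$ and $a^n(t)\to A/t$ uniformly. Cluster sizes are dominated by a linear birth process run for a bounded time. Hence all their moments are bounded in $n$, and $Q^n_j\to Q_j$ in total variation.

Let $\sqrt nM^n_{jk}$ be the $\QQ_n$-compensated count of $(j,k)$-births, where a self-loop of type $k$ counts as a $(k,k)$-birth. The Lindeberg theorem for the independent clusters gives finite-dimensional convergence of $(Y_n(\psi),M^n)$ to $(X^z(\psi),M)$ under $\QQ$. The martingales $M^n_{jk}$ have jumps $n^{-1/2}$, and their predictable variations tend to $q_{jk}(t-\eps)$. So the convergence holds for paths as well.

Put $B^n=a^n+\diag(a^n\mathbf 1)$. Since $x^na^n=\pi^0$, equation \eqref{eq:ode} reads $(x^n)'=x^nB^n$. Thus $\zeta^n_t:=\sqrt n(N(nt)/n-x^n(t))$ satisfies
\[
\zeta^n_t=z_n+\int_\eps^t\zeta^n_sB^n(s)\,ds+\sum_{j,k}(e_j+e_k)M^n_{jk}(t)+O(n^{-1/2}).
\]
By Gronwall's lemma, $\zeta^n$ converges jointly with the other variables to the solution of \eqref{eq:zeta}.

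\paragraph{The densities.}
The ratio of the rates under $\theta^0+h/\sqrt n$ to those under $\QQ_n$ is
\[
1+\frac{u^n_{jk}(t)}{\sqrt n}:=\frac{a_{jk}\big(\theta^0+h/\sqrt n,\,(N(nt)+e_k)/n\big)}{a^n_{jk}(t)}.
\]
By Taylor expansion, $u^n_{jk}$ converges jointly, as a path, to $u_k+h\cdot\sigma_{jk}$. Both processes are nonexplosive and have positive rates. The likelihood formula for counting processes shows that the density $D^h_n$ of the BPAM with respect to $\QQ_n$ satisfies
\[
\log D^h_n=\sum_{j,k}\Big(\int_\eps^1u^n_{jk}(t-)\,dM^n_{jk}-\frac12\int_\eps^1u^n_{jk}(t-)^2\,d[M^n_{jk}]\Big)+o_P(1).
\]

We use the following case of \cite[Theorem 2.2]{KP}. Suppose that adapted c\`adl\`ag integrands and martingale integrators converge jointly in law, and that the expected quadratic variations are bounded. Then the stochastic integrals converge jointly with them.

Since $[M^n_{jk}](t)\to q_{jk}(t-\eps)$ uniformly in probability, it follows that $D_n^h\to D^h$ in law, jointly with the $Y_n(\psi)$. All these densities have mean one, so $(D^h_n)_n$ is uniformly integrable.

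\paragraph{Conditioning.}
Let $\Pi^n$ be the analogue of $\Pi$ for the laws $Q^n_j$, and let $\psi$ be bounded and vector-valued. Under $\QQ_n$, the clusters remain independent given $\cH_n$. Conditionally on $\cH_n$, the variable $Y_n(\psi-\Pi^n\psi)$ is thus a sum of independent centered terms of size $O(n^{-1/2})$.

Convergence in total variation implies $Q^n_j|\Pi^n\psi-\Pi\psi|^2\to0$. Hence $Y_n(\Pi^n\psi)-Y_n(\Pi\psi)\to0$ in probability. By the law of large numbers, the conditional covariance of $Y_n(\psi-\Pi^n\psi)$ tends to the covariance of $X(\psi-\Pi\psi)$. For bounded Lipschitz $\varphi$, the Lindeberg theorem applied conditionally gives
\begin{equation}\label{eq:cond}
\EE_{\QQ_n}[\varphi(Y_n(\psi))\mid\cH_n]=\varphi_*(Y_n(\Pi\psi))+o_P(1),
\qquad\varphi_*(v):=\EE_\QQ\,\varphi(v+X(\psi-\Pi\psi)).
\end{equation}
Under $\QQ$, $X(\psi-\Pi\psi)$ is independent of $\cY$. So $\varphi_*(X^z(\Pi\psi))=\EE_\QQ[\varphi(X^z(\psi))\mid\cY]$.

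Given $\eta>0$, choose such $\varphi$ and $\psi$ with $\EE_\QQ|D^h-\varphi(X^z(\psi))|<\eta$. By uniform integrability, $\EE_{\QQ_n}|D^h_n-\varphi(Y_n(\psi))|<\eta$ for large $n$. Conditional expectation contracts $L^1$, so \eqref{eq:cond} yields
\[
\EE_{\QQ_n}[D^h_n\mid\cH_n]\xrightarrow{(d)}\EE_\QQ[D^h\mid\cY]>0,
\]
jointly for finitely many $h$ and with all earlier variables.

Now $\Lambda^\eps_n(h)=\EE_{\QQ_n}[D^h_n\mid\cH_n]/\EE_{\QQ_n}[D^0_n\mid\cH_n]$. Weighting by the uniformly integrable densities $D_n^0$ transfers the convergence from $(\QQ_n,\QQ)$ to $(\PP_0,\PP^z)$. By Bayes' formula and joint Gaussianity, the limit of $\Lambda^\eps_n(h)$ is
\[
\EE_{\PP^z}[D^h/D^0\mid\cY]
=\EE_{\PP^z}\big[e^{h\cdot S-\frac12\Var(h\cdot S)}\mid\cY\big]
=e^{h\cdot\Delta^\eps-\frac12h^TI_\eps h}.
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{lem:forget}}\label{app:forget}

Write $L=\log_2(1/\eps)$. The constants $c,C$ do not depend on $\eps$ or $z$. Steps 1--4 prove part (i), and Step 5 proves part (ii).

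\paragraph{Step 1: visible substitutes for $H_t$.}
We construct visible $\widehat H_t$ and $\widetilde H_t$, for $\eps\le t\le1$, such that
\begin{equation}\label{eq:proxy}
\|H_t-\widehat H_t\|_{L^4(Q_j)}\le C\sqrt{t/\eps},\qquad
\|\zeta_t-X^z(\widetilde H_t)\|_{L^2(\PP^z)}\le C\sqrt t.
\end{equation}
Let $\varrho$ be a positive vector with $B\varrho=\varrho$. Under $Q_j$, $(\eps/t)H_t\cdot\varrho$ is a martingale. Its expected quadratic variation is at most $C\int_\eps^1(\eps/t)^2(t/\eps)\,dt/t\le C$. Hence
\begin{equation}\label{eq:size}
\|H_t\|_{L^2(Q_j)}\le Ct/\eps.
\end{equation}

Let $t\le1/8$, and let $e$ be a half-edge of the cluster present at time $t$. Apply the function $y$ of Lemma \ref{lem:id}, after rescaling time, to the clusters of $e$ over $[t,2t]$, $[2t,4t]$ and $[4t,8t]$. Call the results $y^1,y^2,y^3$. These three clusters involve disjoint sets of births. Given the type of $e$, they are independent under any deterministic rates. With coordinatewise products, define
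\[
b(e):=y^1y^2+y^1y^3+y^2y^3-2y^1y^2y^3,\qquad
\widehat H_t=\widetilde H_t:=\sum_eb(e).
\]

Given the past at time $t$, the $b(e)$ are bounded and independent, and $b(e)$ has mean $e_k$ if $e$ has type $k$. Thus $H_t-\widehat H_t$ has conditional mean zero and conditional fourth moment at most $C|H_t|^2$. With \eqref{eq:size}, this gives the first bound in \eqref{eq:proxy}.

The cubic form makes $b(e)$ orthogonal, in Neyman's sense, to changes of the rates. Multiply the rates by $1+\lambda f_{jk}(\cdot)$, with $f$ bounded. By independence, the mean of $b(e)$ is the same cubic polynomial in the means of $y^1,y^2,y^3$. The gradient of this polynomial vanishes at $(0,0,0)$ and $(1,1,1)$. So the mean of $b(e)$ has derivative zero at $\lambda=0$.

That derivative is the covariance of $b(e)$ with the part of $\mu(f)$ coming from the cluster of $e$ over $[t,1]$. Summing over $e$ and using conditional independence gives $(H_t-\widehat H_t)^\sharp=0$. Therefore $\zeta_t-X^z(\widetilde H_t)=W(H_t-\widehat H_t)$. Its second moment is at most $C\eps(t/\eps)=Ct$, which is the second bound.

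For $t>1/8$, put $\widehat H_t:=\widehat H_{1/8}(8t)^B$ and $\widetilde H_t:=\widehat H_{1/8}(8t)^{B'}$. Given the past at time $1/8$, the vector $H_t-H_{1/8}(8t)^B$ is a sum of independent centered terms with bounded fourth moments, one for each half-edge. By \eqref{eq:zetaP}, $\zeta_t-\zeta_{1/8}(8t)^{B'}$ is centered with bounded variance. Both bounds in \eqref{eq:proxy} follow from the case $t=1/8$.

\paragraph{Step 2: a formula for $\Delta^\eps$.}
We treat one coordinate of $\sigma$, $S$ and $\Delta^\eps$ at a time. Recall that $\Delta^\eps=W(g)$, where $\bar g=0$ and $\|g\|_2^2\le\Var S\le C$. By \eqref{eq:XW},
\[
\Delta^\eps=X^z(\delta),\qquad\delta:=g-\int_\eps^1H_t\cdot\kappa_g(t)\frac{dt}t.
\]
The laws $\PP^z$ and $\QQ$ are equivalent. Under $\QQ$, the variable $X(\delta-\Pi\delta)$ is thus both $\cY$-measurable and independent of $\cY$. Hence $\delta=\Pi\delta$.

Under $\PP^z$, the residual $\rho:=S-\Delta^\eps=W(\mu(\sigma)-g)$ has bounded variance and is independent of $\cY$. Put $v_{jk}(t):=\Cov(\rho,u_k(t))$. Since $X^z(\widetilde H_t)$ is $\cY$-measurable, \eqref{eq:proxy} gives
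\begin{equation}\label{eq:v}
|v(t)|\le Ct^{-1/2}.
\end{equation}
For any $\psi=\Pi\psi$, the definition of $W$ gives
\[
0=\Cov(\rho,X(\psi))=\langle\mu(\sigma)-g,\psi\rangle+\sum_{j,k}q_{jk}\int_\eps^1\psi^\sharp_{jk}v_{jk}\,dt
=\langle\mu(\sigma+v)-g,\psi\rangle.
\]
Thus $\Pi g=\Pi\mu(\sigma+v)$. Substituting this into $\delta=\Pi\delta$, we find
\begin{equation}\label{eq:delta}
\delta=\Pi\chi-\int_\eps^1\widehat H_t\cdot\kappa_g\frac{dt}t,
\qquad
\chi:=\mu(\sigma+v)-\int_\eps^1(H_t-\widehat H_t)\cdot\kappa_g\frac{dt}t.
\end{equation}
The integral in the first equation is visible.

We next bound $\chi$. The number of births by time $t$ is at most $C|H_t|$. Split $[\eps,1]$ into $L$ dyadic intervals. The Burkholder--Davis--Gundy inequality, \eqref{eq:size} and \eqref{eq:v} give
\[
\|\mu(\sigma+v)\|_{L^4(Q_j)}^2\le C\sum_{i=1}^L\frac{\|H_{2^i\eps}\|_{L^2(Q_j)}}{2^i\eps}\le\frac{CL}\eps.
\]
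By \eqref{eq:proxy} and the Cauchy--Schwarz inequality, the other term of $\chi$ has $L^4(Q_j)$ norm at most $C\eps^{-1/2}\int_\eps^1|\kappa_g|t^{-1/2}dt\le C\sqrt{L/\eps}$. Therefore
\begin{equation}\label{eq:chi}
\|\chi\|_{L^4(Q_j)}^2\le CL/\eps.
\end{equation}

\paragraph{Step 3: guessing the root type.}
Let $f_j$ be the density of the visible cluster under $Q_j$, with respect to a common measure. Apply $y$ to the clusters of the root half-edge over the $L$ dyadic intervals. The results are bounded and independent, with mean $e_j$ under $Q_j$. By Hoeffding's inequality, their average identifies $j$ with error probability at most $Ce^{-cL}$. Hence
\[
\int f_j\wedge f_k\le C\eps^c\qquad\text{for }j\ne k.
\]

Let $\chi_j$ be the visible function obtained from $\Pi\chi$ by setting the root type to $j$. Let $\hat\jmath$ be the first index maximizing $f_j$, and put $\eta:=\Pi\chi-\chi_{\hat\jmath}$. On $\{\hat\jmath=k\}$ we have $f_j=f_j\wedge f_k$. The Cauchy--Schwarz and Jensen inequalities, with \eqref{eq:chi}, give
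\[
Q_j\eta^2\le2\sum_{k\ne j}\int(\chi_j^2+\chi_k^2)(f_j\wedge f_k)
\le\frac{CL}\eps\max_{k\ne j}\Big(\int f_j\wedge f_k\Big)^{1/2}.
\]
The measure $\nu$ has mass $2\eps$. After decreasing $c$, we conclude that $\|\eta\|_2\le C\sqrt L\,\eps^c$. By \eqref{eq:delta}, $\delta-\eta$ is visible.

\paragraph{Step 4: conclusion of (i).}
Consider the visible function
\[
\psi:=\delta-\eta+\int_\eps^1\widetilde H_t\cdot\kappa_\eta\frac{dt}t.
\]
Applying \eqref{eq:XW} to $\eta$ gives
\[
\Delta^\eps-X^z(\psi)=W(\eta)+z\cdot\bar\eta+\int_\eps^1\big(\zeta_t-X^z(\widetilde H_t)\big)\cdot\kappa_\eta\frac{dt}t.
\]
The three terms have $L^2(\PP^z)$ norms at most $\|\eta\|_2$, $C|z|\eps^{-1/2}\|\eta\|_2$ and $C\sqrt L\|\eta\|_2$. The last bound uses \eqref{eq:proxy}. The total is at most $CL\eps^c(1+|z|/\sqrt\eps)$.

For fixed $\eps$, \eqref{eq:XW} and \eqref{eq:zetaP} show that $X^z$ maps $L^2(\nu)$ into $L^2(\PP^z)$ with norm at most $C_\eps(1+|z|)$. We may therefore truncate $\psi$ at a high level, independent of $z$, to get a bounded visible $\psi^\eps$. This proves (i), with $\beta_\eps=CL\eps^c$.

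\paragraph{Step 5: proof of (ii).}
Suppose that communities $1$ and $2$ lie in one block of an equitable partition. Put
\[
\xi:=e_1/\pi^0_1-e_2/\pi^0_2,\qquad\alpha_k:=\pi^0_k/(\gamma^0p)_k.
\]
Lemma \ref{lem:p} gives $\xi\cdot p=\xi\cdot\alpha=0$. Let $h$ be the tangent vector with $\dot\pi=0$ and $\dot\gamma=\xi\xi^T-(\xi\cdot\mathbf 1)^2\gamma^0$. It is nonzero, because $\xi\xi^T$ has entries of both signs. Rescaling $\gamma$ does not change $a$, so $f_{jk}:=h\cdot\sigma_{jk}$ satisfies
\[
A_{jk}f_{jk}=\xi_j\xi_k\alpha_k.
\]

The sum of $A_{jk}f_{jk}$ over $k$ in any block is zero. For small $\lambda$, the partition is thus equitable for the matrix $(A_{jk}(1+\lambda f_{jk}))$, with block sums that do not depend on $\lambda$. Under the corresponding rates, the cluster with each type replaced by its block is a Markov process governed by these block sums. So, for each root type, the law of the visible cluster does not depend on $\lambda$. Differentiating at $\lambda=0$ gives $\Pi\mu(f)=0$.

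In addition, all row and column sums of $q_{jk}f_{jk}=p_j\xi_j\xi_k\alpha_k$ vanish. Hence $h\cdot S=W(\mu(f))$ is uncorrelated with the noise in \eqref{eq:zetaP}, and therefore with $\zeta$. By \eqref{eq:XW}, for every $\psi$,
\[
\Cov\big(h\cdot S,X^z(\Pi\psi)\big)=\langle\mu(f),\Pi\psi\rangle=0.
\]
Thus $h\cdot\Delta^\eps=0$, which means $I_\eps h=0$. \qed

\end{document}
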